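# Dot-Product Aggregation on Large Sets Has Additive, Not Multiplicative, Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

DuMLP-Pin pools the outer product of two element-wise networks of widths $s$ and $t$, and thus obtains $st$ set features from $s+t$ network outputs. It was proposed as a compressed form of Deep Sets that loses no expressive power. We determine how far this compression goes. The capacity of a block is the largest $C$ for which it can simulate every Deep Sets model of latent dimension $C$, with branches and readout of any size. For sets of $N$ points in $[0,1]^p$, we prove that the capacity is exactly $s+t-1$. This holds for exact simulation by continuously differentiable branches if $st<Np$, and for uniform approximation by continuous branches if $st<N$. If $s,t\ge2$ and $st\le (N-1)p$, the block still fails to approximate some model of its own output dimension $st$. There is also a $[-1,1]$-valued model of latent dimension $8(s+t)$ on which every block has worst-case error at least $1-(st+1)/N$. We give corresponding bounds for higher-order products, for softmax branches and, for exact simulation on large sets, for stacks with broadcast blocks. On 1,024 points in three dimensions, a $32\times32$ block has exact capacity 63, and at most 64 with softmax.

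## 1 Introduction

Global aggregation networks encode each element of a set and then pool the codes. In Deep Sets (Zaheer et al. 2017), $C$ pooled features require an encoder with $C$ outputs. DuMLP-Pin (Fei et al. 2022) pools the outer product of two encoders, so that width $\sqrt C$ already yields $C$ features. Products of more encoders reduce the widths further.

Fei et al. observe that their block is Deep Sets with a rank-one constraint on each code, and they argue that the constraint costs no expressive power. Their decomposition theorems, however, allow each factor to be an arbitrary equivariant function of the whole set. The factors in the network see one element at a time, apart from a softmax normalization. This leaves open how many Deep Sets features the network can replace.

Counting dimensions does not answer the question. A rank-one $s\times t$ matrix has $s+t-1$ degrees of freedom, but a sum of many such matrices has $st$, and a nonlinear readout can use all of them. Indeed, a wide enough block encodes the entire set and simulates every Deep Sets model.

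In this paper, we show that the square-root saving is unavailable until the pooled vector is about as long as the input. For branch widths $c_1,\dots,c_n$, put

$$m=\prod_{j=1}^n c_j,\qquad d=1+\sum_{j=1}^n(c_j-1).\tag{1}$$

For sets of $N$ points in $[0,1]^p$ and blocks without softmax, we prove the following.

- The exact capacity with continuously differentiable branches is $d$ whenever $m<Np$. The hard target is a single tanh layer with generic weights.
- The capacity for uniform approximation is $d$ whenever $m<N$, and it is less than $m$ whenever $d<m\le(N-1)p$. No bound on weights or Lipschitz constants is assumed.
- For $n\ge2$ and $N\gg m$, there is a scalar model with $O(\log n\sum_jc_j)$ features on which no block does appreciably better, in worst-case error, than the constant zero.
- A smooth stack of aggregation and broadcast blocks has exact capacity at most $d+2m/N$ if $4m<Np$, where $m$ and $d$ are summed over the blocks.

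The range $m<Np$ is optimal for $p=1$. It is optimal up to a factor of four for two branches wider than $2p$. Softmax changes $m$ and $d$ only additively.

## 2 Related Work

### 2.1 Sum Pooling

Wagstaff et al. (2019, 2022) show that universal Deep Sets models on $N$ scalars need latent dimension $N$. Syed, Nambiar, and Siegel (2026) prove lower bounds for vector-valued elements and for Janossy pooling. Zweig and Bruna (2022) obtain exponential bounds for complex-analytic networks. These results constrain the pooled dimension. When the target is itself a Deep Sets model of latent dimension $C$, a bound of that kind cannot exceed $st\ge C$, which is the size that Fei et al. propose. Our bounds depend on the structure of the encoder, and they give $s+t-1\ge C$.

In the other direction, $2Np+1$ generic pooled features determine a multiset (Dym and Gortler 2022; Amir et al. 2023). We adapt this standard dimension count only to show that our range of $m$ is nearly optimal.

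### 2.2 Product Pooling and Proof Techniques

Pooled outer products also appear in bilinear CNNs (Lin, RoyChowdhury, and Maji 2015). The cardinality bounds of Fei et al. concern which tensors a block can output. That is a question about maximal tensor rank, for which see Buczyński and Michałek (2026). We ask instead which statistics the output determines.

Our exact bound combines the tangent-space argument behind Terracini's lemma (Terracini 1911) with the Ax–Schanuel theorem (Ax 1971). Marcotte and Bruna (2026) use the latter to study interpolation by self-attention. Lemma 2 is a finite-set analogue of Smolyak's lemma on linear recovery (see Bakhvalov 1971). The idea of keeping most points at extremal positions and finishing with a topological argument comes from Kane's (2015) construction of designs, and the shifted grids go back to Kolmogorov and to Ostrand (1965). Theorem 4 uses sign-pattern counting, applied to tensor models by Khavari and Rabusseau (2021), and iterated tent maps as in Telgarsky (2016).

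## 3 Capacity of Dot-Product Aggregation

We first define capacity and state the main theorem, and then give the lower bounds behind it. All proofs are in the appendix.

### 3.1 Problem Formulation

Let $\Omega=[0,1]^p$. An input is a matrix $X\in\Omega^N$ with rows $x_1,\dots,x_N$. For encoders $g$ and $h$ on $\Omega$ we write

$$G(X)=\sum_i g(x_i),\qquad H(X)=\sum_i h(x_i),$$

whatever the number of rows. A Deep Sets model of latent dimension $C$ is a function of $H$, where $h:\Omega\to\mathbb R^C$. Simulating all such models amounts to recovering $H$.

**Definition 1 (Block).** A block of format $c_1\times\dots\times c_n$ is the map $G$ for $g=g^{(1)}\otimes\dots\otimes g^{(n)}$, with continuous branches $g^{(j)}:\Omega\to\mathbb R^{c_j}$.

**Definition 2 (Capacity).** The *exact capacity* of a format is the supremum of all $C$ such that, for every $\mathcal C^1$ map $h:\Omega\to\mathbb R^C$, some block with $\mathcal C^1$ branches and some continuous readout $\rho$ satisfy $\rho\circ G=H$ on $\Omega^N$. The *approximate capacity* is defined likewise, with continuous $h$, continuous branches, and arbitrarily small uniform error.

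**Theorem 1.** *Let $m$ and $d$ be given by (1).*

1. *If $m<Np$, the exact capacity is $d$.*
2. *If $m<N$, the approximate capacity is $d$. If $d<m\le(N-1)p$, it is less than $m$.*
3. *Both capacities are infinite if $p=1$ and $m\ge N$. They are also infinite if $n=2$, $\min\{c_1,c_2\}>2p$ and $m\ge4Np$.*

For scalar elements the description is complete: both capacities jump from $d$ to infinity at $m=N$.

The lower bounds use only the dimension of the set of possible codes, so we state them more generally.

**Definition 3 ($Z$-encoder).** Let $Z\subset\mathbb R^m$ be a semialgebraic set of dimension $d$. A $Z$-encoder is a continuous map $g:\Omega\to Z$. A *collision* is a pair of inputs $X,Y$ of equal size with $G(X)=G(Y)$.

For a block, $Z$ consists of the tensors of rank at most one, and $m,d$ agree with (1). Below, $m$ and $d$ always refer to $Z$.

Set-wise softmax fits this definition. Absorb the exponential into each softmax branch $g^{(j)}$, and append these branches to the code $g^{(1)}\otimes\dots\otimes g^{(n)}$. The pooled vector then contains all numerators and denominators, so it determines the normalized output. Each softmax branch raises $m$ by $c_j$ and $d$ by at most one, and we always have $d\le\sum_jc_j$.

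### 3.2 Exact Simulation

A *generic tanh layer* is a map $h(x)=\tanh(Wx)$ in which the entries of $W\in\mathbb R^{C\times p}$ are algebraically independent over $\mathbb Q$. Almost every $W$ qualifies. Such a layer satisfies few algebraic relations, even on a short curve.

**Lemma 1 (Transcendence).** *Let $h$ be a generic tanh layer, and let $K\subset\mathbb R^p$ be a nonempty $\mathcal C^1$ submanifold of dimension $q\ge1$. Every semialgebraic set containing $h(K)$ has dimension at least $C-p+q$.*

**Theorem 2.** *Let $h$ be a generic tanh layer with $C>d$. Let $g$ be a $Z$-encoder that is $\mathcal C^1$ on nonempty open sets $U_1,\dots,U_N\subset(0,1)^p$. If $H=\rho\circ G$ on $U_1\times\dots\times U_N$ for some map $\rho$, then $DG$ has rank $Np$ somewhere. In particular, $m\ge Np$ and $d\ge p$.*

To gain even one feature beyond $d$, a block must therefore encode the whole input locally. The smoothness assumption covers MLPs whose activations are continuous and $\mathcal C^1$ outside a finite set, such as ReLU. To see this, go through the neurons in order and shrink an open set until each pre-activation is constant or avoids the break points.

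### 3.3 Approximate Simulation

Derivatives give no control over a sequence of increasingly irregular approximations. We replace them with the following lemma. Write $\operatorname{osc}_Q\varphi=\max_Q\varphi-\min_Q\varphi$.

**Lemma 2 (Linearization).** *Let $Q\subset\mathbb R^p$ be a compact box, and let $g:Q\to\mathbb R^m$ and $\varphi:Q\to\mathbb R$ be continuous. Put*

$$E_Q(\varphi,g)=\inf_{\ell\in\mathbb R^m}\operatorname{osc}_Q(\varphi-\ell\cdot g).$$

*If $N>m$, there is a collision $X,Y\in Q^N$ with*

$$\sum_i\varphi(x_i)-\sum_i\varphi(y_i)\ge(N-m)\,E_Q(\varphi,g).$$

Affine readouts recover the mean of $\varphi$ with optimal error $E_Q(\varphi,g)/2$. By the lemma, every readout has at least $1-m/N$ times this error.

**Theorem 3.** *Let $h$ be a generic tanh layer with $C>d$.*

*(a) There is $\varepsilon=\varepsilon(h,Z)>0$ such that, for every $N>m$, every $Z$-encoder has a collision in $\Omega^N$ with $\|H(X)-H(Y)\|_\infty\ge(N-m)\varepsilon$.*

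*(b) If $C=m\le(N-1)p$, there is $\varepsilon=\varepsilon(h,Z,N)>0$ such that every $Z$-encoder has a collision in $\Omega^N$ with $\|H(X)-H(Y)\|_\infty\ge\varepsilon$.*

Any readout errs by at least half the gap on one of the two inputs. In part (b) there may be too few rows for Lemma 2. The proof uses $N-1$ rows to store a running sum, so that the last row can play the part of $m+1$ rows in turn.

A somewhat wider target forces almost the largest possible error.

**Theorem 4.** *Fix a format with $n\ge2$, with or without softmax branches. Let $C\ge4\log_2(2n)\sum_jc_j$ and $N>m+1$. There is a Deep Sets model $f:\Omega^N\to[-1,1]$ of latent dimension $C$, with piecewise linear encoder and readout, such that every block of this format and every map $\rho$ satisfy*

$$\sup_X|f(X)-\rho(G(X))|\ge1-\frac{m+1}{N}.$$

The constant zero has error at most 1. For two branches, the condition on $C$ reads $C\ge8(s+t)$.

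### 3.4 Broadcast Blocks

A broadcast block returns pooled features to the elements, and later branches may depend on them. A stack therefore computes $y=(y_1,\dots,y_L)$ by

$$y_l=\sum_i g_l(x_i,y_1,\dots,y_{l-1}),\tag{2}$$

where $g_l$ takes values in a semialgebraic set $Z_l$. We take $Z=\prod_lZ_l$, so $m$ and $d$ are summed over the rounds. The dependence on earlier rounds is arbitrary. In particular, it may include the bilinear broadcast term that Fei et al. set to zero.

**Theorem 5.** *Suppose that, for some input in $((0,1)^p)^N$, each $g_l$ is $\mathcal C^1$ near the arguments at which (2) evaluates it. Let $h$ be a generic tanh layer. If $H$ is a function of $y$ and $4m<Np$, then $C\le d+2m/N$.*

Blocks without softmax attain $C=d$ with no broadcasting at all. For them, the bound is attained whenever also $2m<N$.

### 3.5 Further Discussion

**Relation to the square-root rule.** By Theorems 1 and 2, the least $s$ for which the format $s\times s$ has exact capacity at least $C$ is

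$$\Theta\big(\min\{C,\ p+\sqrt{Np}\}\big),$$

with absolute constants. It equals $\lceil(C+1)/2\rceil$ when $C<2\sqrt{Np}$. The choice $s=\sqrt C>1$ can suffice for exact simulation only if $C\ge Np$, and for approximation only if $C>(N-1)p$.

**Scalar targets.** Theorems 2 and 3 also give lower bounds for the scalar model $f=\|H\|_2^2$ on $\Omega^N$, with $N-1$ in place of $N$. Let $X,Y$ be a collision with $N-1$ rows, and put $v=H(X)-H(Y)$. Appending a row $x$ preserves the collision, and

$$f(X,x)-f(Y,x)=\text{const}+2\,v\cdot h(x).$$

The functions $1,h_1,\dots,h_C$ are linearly independent by Lemma 1. So for some $x$ this difference has absolute value at least $c\|v\|_\infty$, where $c>0$ depends only on $h$.

**Limitations.** For $p\ge2$ and $N\le m<Np$, we determine the exact capacity but not the approximate one. We also do not locate the jump within $Np\le m<4Np$. All results concern worst-case expressiveness and make no prediction about accuracy on a given data set.

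## 4 Application to the Published Configurations

The ablation study of Fei et al. uses 1,024 points and 1,024 pooled features. Table 1 evaluates Theorem 1 on its formats for $p\ge3$. With one softmax branch, Theorem 2 bounds each capacity by the listed value plus one.

| Format | Exact capacity | Format | Exact capacity |
|---|---|---|---|
| $1\times1024$ | 1,024 | $32\times32$ | 63 |
| $2\times512$ | 513 | $16\times8^2$ | 30 |
| $4\times256$ | 259 | $8^2\times4^2$ | 21 |
| $8\times128$ | 135 | $4^5$ | 16 |
| $16\times64$ | 79 | $2^{10}$ | 11 |

*Table 1: Capacities of formats with the same output dimension.*

For the recommended format $32\times32$, the bound is 64 with either one or two softmax branches. Without softmax, Theorem 3(b) shows that this format cannot even approximate a pooled generic tanh layer of width 1,024. With or without softmax, Theorem 4 gives a model with only 512 features on which its error is at least $1-1089/N$.

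## 5 Conclusion

We have determined the capacity of dot-product aggregation on large sets. The output dimension is the product of the branch widths, but the number of arbitrary Deep Sets features that can be recovered is governed by their sum. For exact simulation by smooth branches, this remains so until the output is as long as the input. In this regime the empirical efficiency of DuMLP-Pin cannot be explained by lossless compression of Deep Sets. Whether the approximate capacity equals $d$ throughout $m<Np$ is open.

## References

Amir, T.; Gortler, S. J.; Avni, I.; Ravina, R.; and Dym, N. 2023. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*.

Ax, J. 1971. On Schanuel's conjectures. *Ann. of Math.* 93: 252–268.

Bakhvalov, N. S. 1971. On the optimality of linear methods for operator approximation in convex classes of functions. *USSR Comput. Math. Math. Phys.* 11.

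Bierstone, E.; and Milman, P. 1988. Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67: 5–42.

Bochnak, J.; Coste, M.; and Roy, M.-F. 1998. *Real Algebraic Geometry*. Springer.

Buczyński, J.; and Michałek, M. 2026. The asymptotics of maximal rank of three-way tensors. arXiv:2611.34052.

Deimling, K. 1985. *Nonlinear Functional Analysis*. Springer.

Dym, N.; and Gortler, S. J. 2022. Low dimensional invariant embeddings for universal geometric learning. arXiv:2205.02956.

Fei, J.; Zhu, Z.; Liu, W.; Deng, Z.; Li, M.; Deng, H.; and Zhang, S. 2022. DuMLP-Pin: A dual-MLP-dot-product permutation-invariant network for set feature extraction. *AAAI*. arXiv:2203.04007.

Kane, D. M. 2015. Small designs for path-connected spaces and path-connected homogeneous spaces. *Trans. Amer. Math. Soc.* 367. arXiv:1112.4900.

Khavari, B.; and Rabusseau, G. 2021. Lower and upper bounds on the VC-dimension of tensor network models. arXiv:2106.11827.

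Lin, T.-Y.; RoyChowdhury, A.; and Maji, S. 2015. Bilinear CNN models for fine-grained visual recognition. *ICCV*.

Marcotte, S.; and Bruna, J. 2026. Universal interpolation for deep residual self-attention networks. arXiv:2610.01981.

Ostrand, P. A. 1965. Dimension of metric spaces and Hilbert's problem 13. *Bull. Amer. Math. Soc.* 71: 619–622.

Syed, A.; Nambiar, A.; and Siegel, J. W. 2026. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377.

Telgarsky, M. 2016. Benefits of depth in neural networks. *COLT*.

Terracini, A. 1911. Sulle $V_k$ per cui la varietà degli $S_h$ $(h+1)$-seganti ha dimensione minore dell'ordinario. *Rend. Circ. Mat. Palermo* 31: 392–396.

Wagstaff, E.; Fuchs, F. B.; Engelcke, M.; Posner, I.; and Osborne, M. A. 2019. On the limitations of representing functions on sets. *ICML*.

Wagstaff, E.; Fuchs, F. B.; Engelcke, M.; Osborne, M. A.; and Posner, I. 2022. Universal approximation of functions on sets. *JMLR* 23(151): 1–56.

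Warren, H. E. 1968. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133: 167–178.

Zaheer, M.; Kottur, S.; Ravanbakhsh, S.; Póczos, B.; Salakhutdinov, R.; and Smola, A. 2017. Deep sets. *NeurIPS*.

Zweig, A.; and Bruna, J. 2022. Exponential separations in symmetric neural networks. *NeurIPS*. arXiv:2206.01266.

## Appendix A: Theoretical Analysis

We use the following published results.

**Semialgebraic dimension** (Bochnak, Coste, and Roy 1998, §2.8 and §9.3). A semialgebraic set $Z$ has the same dimension $d$ as its Zariski closure. It contains no $\mathcal C^1$ submanifold of larger dimension, and its polynomial images have dimension at most $d$. For a linear map $\pi$ and $k\ge0$, the set $\{z:\dim(Z\cap\pi^{-1}(z))\ge k\}$ is semialgebraic of dimension at most $d-k$. By the Hilbert polynomial of the closure, the polynomials of degree at most $D$ restrict on $Z$ to a space of dimension $O(D^d)$.

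**Ax–Schanuel theorem** (Ax 1971, Theorem 3). Let $f_1,\dots,f_k$ be real analytic functions on a ball that are linearly independent over $\mathbb Q$ modulo constants. If their Jacobian has generic rank $q$, then

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(f_1,\dots,f_k,e^{f_1},\dots,e^{f_k})\ge k+q.$$

**Warren's theorem** (Warren 1968, Theorem 3). If $C\ge w$, then $C$ real polynomials of degree at most $n$ in $w$ variables attain at most $(4enC/w)^w$ sign vectors in $\{\pm1\}^C$.

**Borsuk's theorem** (Deimling 1985, §4). Let $B\subset\mathbb R^m$ be a closed cube centered at 0. An odd continuous map $B\to\mathbb R^m$ with no zero on $\partial B$ has odd degree at 0.

### A.1 Exact Simulation

**Proof of Lemma 1.** If $C<p$, then $h$ is a submersion. Its restriction to $K$ has rank at least $q-(p-C)$, which proves the claim. So assume $C\ge p$, in which case $W$ is injective.

Let $V$ be the Zariski closure of the given set. The real analytic set $h^{-1}(V)$ is a countable union of analytic submanifolds (Bierstone and Milman 1988). Since it contains $K$, one of them has dimension at least $q$. Hence there is an analytic immersion $u\mapsto x(u)$ of a $q$-ball with $h(x(u))\in V$. Let $T$ be the direction space of the affine hull of its image, and let $b=\dim T\ge q\ge1$. Put $f_k(u)=2(Wx(u))_k$.

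Let the rows of $A\in\mathbb Q^{j\times C}$ form a basis of the rational linear relations among the $f_k$ modulo constants. Then $AW$ vanishes on $T$. The map $W'\mapsto AW'$ is onto $\mathbb R^{j\times p}$, and the minors of $AW'$ are rational polynomials in $W'$. Algebraic independence therefore gives $\operatorname{rank}AW=\min\{j,p\}$. It follows that $\min\{j,p\}\le p-b<p$, and hence

$$j+b\le p.$$

Choose $C-j$ of the $f_k$ that form a basis of their rational span modulo constants. Their Jacobian has the same rank as that of all the $f_k$, namely $q$. By the Ax–Schanuel theorem, they and their exponentials have transcendence degree at least $C-j+q$. The $f_k$ are affine functions of $b$ coordinates. So the exponentials alone have transcendence degree at least

$$C-j+q-b\ge C-p+q.$$

Since $e^{f_k}=(1+h_k)/(1-h_k)$ along $x(u)$, at least $C-p+q$ of the functions $h_k(x(u))$ are algebraically independent. Thus $\dim V\ge C-p+q$. ∎

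**Lemma 3.** *Let $h$ be a generic tanh layer, let $M\subset\mathbb R^p$ be a nonempty $\mathcal C^1$ submanifold of codimension $r'$, and let $g:M\to Z$ be $\mathcal C^1$. Suppose that linear maps $\pi$ and $\Lambda$ on $\mathbb R^m$ satisfy*

$$\{0\}\ne\ker D(\pi g)\subset\ker D(h-\Lambda g)$$

*on every tangent space of $M$. Then $C\le d+r'$.*

**Proof.** Shrink $M$ so that $\pi g$ has constant rank $r$. Then $r<p-r'$. The image $\pi g(M)$ contains an $r$-dimensional submanifold, so $r\le d$. The set of $z$ with $\dim(Z\cap\pi^{-1}(z))\ge d-r+1$ has dimension less than $r$, and it is empty if $r=0$. Choose $z\in\pi g(M)$ outside this set.

Let $K$ be a connected component of $(\pi g)^{-1}(z)$. It is a $\mathcal C^1$ manifold of dimension $p-r'-r\ge1$, and $h-\Lambda g$ is constant on it. Hence $h(K)$ lies in a translate of $\Lambda(Z\cap\pi^{-1}(z))$, which has dimension at most $d-r$. Lemma 1 gives $d-r\ge C-r'-r$. ∎

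**Proof of Theorem 2.** Shrink the $U_i$ so that $DG$ has constant rank $R$. The fibers of $G$ are then manifolds with tangent spaces $\ker DG$, and $H$ is constant on them. Therefore

$$\ker DG\subset\ker DH\quad\text{on }U_1\times\dots\times U_N.\tag{3}$$

Suppose that $R<Np$, and fix an input $X^0$ in the product. After reordering the rows, some vector in $\ker DG(X^0)$ has a nonzero last component. Let

$$T=\sum_{i<N}\operatorname{im}Dg(x_i^0),$$

and let $\pi$ be the quotient map by $T$. By (3), the rule

$$\Lambda\sum_{i<N}Dg(x_i^0)v_i=\sum_{i<N}Dh(x_i^0)v_i\tag{4}$$

defines a linear map on $T$. Extend it linearly to $\mathbb R^m$.

Keep the first $N-1$ rows fixed and let the last row $x$ vary in $U_N$. The rank of $D(\pi g)(x)$ is the constant $R-\dim T$. It is less than $p$ at $x_N^0$, and hence everywhere. If $D(\pi g)(x)v=0$, then $Dg(x)v=\sum_{i<N}Dg(x_i^0)v_i$ for some $v_i$. Applying (3) to $(-v_1,\dots,-v_{N-1},v)$ gives $Dh(x)v=\Lambda Dg(x)v$. Lemma 3 with $M=U_N$ now yields $C\le d$, a contradiction.

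So $R=Np\le m$. Moreover, $g$ is an immersion on an open set and takes values in $Z$, so $d\ge p$. ∎

### A.2 Approximate Simulation

**Proof of Lemma 2.** Write $E=E_Q(\varphi,g)$ and $\varphi_\ell=\varphi-\ell\cdot g$. Fix $\eta>0$. Choose $\delta>0$ such that $\|\ell-\ell'\|_\infty\le\delta$ implies $|\varphi_\ell-\varphi_{\ell'}|\le\eta$ on $Q$. For $1\le i\le2N$, put

$$T_i=\delta\Big(\mathbb Z+\big(\tfrac{i-1}{2N},\tfrac{i}{2N}\big)\Big),\qquad F_i=(\mathbb R\setminus T_i)^m.$$

Each $F_i$ is a locally finite union of disjoint closed cubes of side less than $\delta$. The $T_i$ are pairwise disjoint, so every $\ell\in\mathbb R^m$ lies outside at most $m$ of the $F_i$.

On a cube of $F_i$ with center $\ell_0$, let $\xi_i$ be constant, equal to a maximizer of $\varphi_{\ell_0}$ if $i\le N$ and to a minimizer if $i>N$. By the Tietze theorem, $\xi_i$ extends to a continuous map $\mathbb R^m\to Q$. Let $X(\ell)$ have rows $\xi_1(\ell),\dots,\xi_N(\ell)$, and let $Y(\ell)$ have the other $N$ rows. Define

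$$a(\ell)=\sum_{i\le N}\varphi(\xi_i(\ell))-\sum_{i>N}\varphi(\xi_i(\ell)),\qquad b(\ell)=G(X(\ell))-G(Y(\ell)).$$

If $\ell\in F_i$, then $\varphi_\ell(\xi_i(\ell))$ is within $2\eta$ of the corresponding extreme value of $\varphi_\ell$. Otherwise it is within $\operatorname{osc}_Q\varphi_\ell$ of that value. Hence, for every $\ell$,

$$a(\ell)-\ell\cdot b(\ell)\ge(N-m)\operatorname{osc}_Q\varphi_\ell-4N\eta\ge(N-m)E-4N\eta.$$

The map $b/\eta$ is continuous and bounded, so it has a fixed point $\ell$ by Brouwer's theorem. At this point,

$$a(\ell)\ge(N-m)E-4N\eta+\|b(\ell)\|_2^2/\eta.$$

Since $a\le N\operatorname{osc}_Q\varphi$, we get $\|b(\ell)\|_2^2=O(\eta)$. Let $\eta\to0$ and pass to a convergent subsequence of the pairs $(X(\ell),Y(\ell))$. The limit is the required collision. ∎

**Lemma 4.** *Let $h$ be a generic tanh layer with $C>d$, and let $Q\subset\Omega$ be a closed cube with nonempty interior. There is $\varepsilon_Q>0$ such that $\max_kE_Q(h_k,g)\ge\varepsilon_Q$ for every $Z$-encoder $g$.*

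**Proof.** Otherwise there are $Z$-encoders $g_\nu$ and affine maps $\Lambda_\nu:\mathbb R^m\to\mathbb R^C$ with $\Lambda_\nu g_\nu\to h$ uniformly on $Q$. Since $C>d$, we can fix $D$ such that $\binom{D+C}{C}$ exceeds the dimension of the space of polynomials of degree at most $D$ on $Z$.

For each $\nu$, there is then a polynomial $P_\nu$ on $\mathbb R^C$ of degree at most $D$, with a unit coefficient vector, such that $P_\nu\circ\Lambda_\nu$ vanishes on $Z$. A subsequence converges to a nonzero polynomial $P$, and $P\circ h=0$ on $Q$. This contradicts Lemma 1 with $q=p$. ∎

**Proof of Theorem 3.** Part (a) follows from Lemmas 2 and 4 with $Q=\Omega$. For part (b), all norms are sup norms.

*Step 1: a local section of $H$.* On $N-1$ rows, $H$ is a submersion at some interior input. Otherwise its maximal rank $R$ satisfies $R<C\le(N-1)p$. Near a point of rank $R$, the map $H$ is a function of $R$ of its own coordinates. This contradicts Theorem 2 for $N-1$ rows and $Z=\mathbb R^R$.

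Hence there are $\kappa>0$ and a continuous map $\sigma:B=[-\kappa,\kappa]^m\to\Omega^{N-1}$ with

$$H(\sigma(v))=H(\sigma(0))+v.$$

Put $\theta=\kappa/(3m+3)$. Choose a closed cube $Q\subset\Omega$ with nonempty interior on which every $h_k$ has oscillation at most $\theta$. Set

$$\varepsilon=\min\{\theta,\ \varepsilon_Q/(m+3)\}.$$

None of these choices depends on $g$. Suppose that every collision of some $Z$-encoder $g$ on $N$ rows has $\|H(X)-H(Y)\|\le\varepsilon$. The same then holds on $N-1$ rows, by appending a common row.

*Step 2: a degree argument.* Define $\Gamma:B\to\mathbb R^m$ by $\Gamma(v)=G(\sigma(v))-G(\sigma(0))$. Then

$$\Gamma(u)=\Gamma(v)\ \Longrightarrow\ \|u-v\|\le\varepsilon.\tag{5}$$

As in the usual proof of invariance of domain, consider the homotopy $\Gamma(v)-\Gamma(-\tau v)$ for $0\le\tau\le1$. It has no zero on $\partial B$, by (5) and $\varepsilon<\kappa$. It joins $\Gamma$ to an odd map, so $\Gamma$ has odd degree at 0. Let $U$ be the component of 0 in $\mathbb R^m\setminus\Gamma(\partial B)$. The degree is constant on $U$, and therefore $U\subset\Gamma(B)$.

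*Step 3: storing a long sum.* By Lemmas 2 and 4, there are $a_i,b_i\in Q$, $1\le i\le m+1$, whose partial sums

$$z_j=\sum_{i\le j}\big(g(a_i)-g(b_i)\big),\qquad u_j=\sum_{i\le j}\big(h(a_i)-h(b_i)\big)$$

satisfy $z_{m+1}=0$ and $\|u_{m+1}\|\ge\varepsilon_Q$. We show by induction that $z_j\in U$, and that $z_j=\Gamma(v_j)$ for some $v_j\in B$ with $\|v_j-u_j\|\le j\varepsilon$. For $j=0$, take $v_0=0$.

Assume this for $j-1$. Suppose that $x\in Q$ and $v\in B$ satisfy $z_{j-1}+g(x)-g(b_j)=\Gamma(v)$. Then $(\sigma(v_{j-1}),x)$ and $(\sigma(v),b_j)$ form a collision on $N$ rows, so

$$\|v-v_{j-1}-h(x)+h(b_j)\|\le\varepsilon.\tag{6}$$

In particular, $\|v\|\le j(\theta+\varepsilon)<\kappa$. The connected set $z_{j-1}+g(Q)-g(b_j)$ therefore misses $\Gamma(\partial B)$. It contains $z_{j-1}$, so it lies in $U$. Taking $x=a_j$ gives $z_j\in U\subset\Gamma(B)$, and (6) gives the bound on $v_j$. This completes the induction.

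Finally, $\Gamma(v_{m+1})=0=\Gamma(0)$, so $\|v_{m+1}\|\le\varepsilon$ by (5). Thus $\varepsilon_Q\le\|u_{m+1}\|\le(m+2)\varepsilon$, contrary to the choice of $\varepsilon$. ∎

**Proof of Theorem 4.** Let $\xi$ be the first coordinate of $x$, and let $Q=\{x\in\Omega:\xi\le1/2\}$. Write $\operatorname{clip}$ for truncation to $[-1,1]$. Define

$$z_1=4\xi-1,\qquad z_{k+1}=2-3|z_k|,\qquad h_k(x)=\operatorname{clip}(3z_k)+\beta_k(\xi).$$

Here $\beta_1,\dots,\beta_C$ are hat functions with disjoint supports in $(1/2,1)$. Their heights are chosen so that $h_k(q_k)=2N$ at some point $q_k\in\Omega$. The target is

$$f(X)=\operatorname{clip}\Big(\frac1N\max_kH_k(X)-2\Big).$$

The map $z\mapsto2-3|z|$ sends both $[1/3,1]$ and $[-1,-1/3]$ onto $[-1,1]$. Choosing $z_C,\dots,z_1$ in that order shows that $h(Q)\supset\{\pm1\}^C$.

Let $g$ be the encoder of a block, augmented as in Section 3.1 if there is softmax. Suppose that $E_Q(h_k,g)<2$ for all $k$. Then there are affine functions $\Lambda_k$ with $|h_k-\Lambda_kg|<1$ on $Q$, so $(\Lambda_kg)_k$ attains all $2^C$ sign vectors. Each $\Lambda_kg$ is a polynomial of degree at most $n$ in the $w=\sum_jc_j$ branch outputs. With $\lambda=C/w$, Warren's theorem gives $2^\lambda/\lambda\le4en$. But $\lambda\ge4\log_2(2n)\ge8$, and so

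$$\frac{2^\lambda}{\lambda}\ge\frac{4n^4}{\log_2(2n)}\ge4n^3>4en.$$

Hence $E_Q(h_k,g)\ge2$ for some $k$.

Lemma 2 now gives a collision $X,Y\in Q^{N-1}$ with $H_k(X)-H_k(Y)\ge2(N-1-m)$. Append $q_k$ to both inputs. The $k$-th coordinate of $H$ becomes at least $N+1$, while the others are at most $N$. Thus $f(X,q_k)=H_k(X)/N$, and likewise for $Y$. The two inputs still collide, and their targets differ by at least $2(N-1-m)/N$. ∎

### A.3 Broadcast Blocks

**Proof of Theorem 5.** Write (2) as $y=\sum_ig(x_i,y)$, and work on an open set of inputs where all maps involved are $\mathcal C^1$. Put $A_i(X)=D_xg(x_i,y(X))$. Differentiation gives

$$\Big(\mathrm{Id}-\sum_iD_yg(x_i,y)\Big)Dy\,v=\sum_iA_iv_i.$$

The matrix in parentheses is block triangular with identity diagonal. Hence $\ker Dy=\{v:\sum_iA_iv_i=0\}$.

For a set $S$ of rows, let $T_S=\sum_{i\in S}\operatorname{im}A_i$. Shrink the open set until every $\dim T_S$ is constant. Then $y$ has constant rank, and $\ker Dy\subset\ker DH$ as in (3).

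For $i\notin S$, let $\delta(i,S)=\dim T_{S\cup\{i\}}-\dim T_S$. This is the rank of $A_i$ modulo $T_S$. Let $\delta_k$ be its average over all pairs with $|S|=k$. The $\delta_k$ are nonincreasing, and telescoping along a random ordering of the rows shows that their sum is at most $m$. For $k=\lfloor(N-1)/2\rfloor$, we get $\delta_k\le m/(k+1)\le2m/N$. By averaging, there are disjoint $k$-sets $I,J$ and a row $i$ outside both with

$$\delta(i,I)+\delta(i,J)\le4m/N<p.$$

Exchanging $I$ and $J$ if necessary, we have $r':=\delta(i,J)\le2m/N$.

Fix an input $X^0$ with $y(X^0)=y^0$, and vary only the rows in $J\cup\{i\}$. The condition $y=y^0$ defines a $\mathcal C^1$ manifold $F$, since the rank is constant. The projection of $F$ to row $i$ has a differential with image $A_i^{-1}(T_J)$, of constant dimension $p-r'$. So a neighborhood of $X^0$ in $F$ projects onto a $\mathcal C^1$ submanifold $M$ of codimension $r'$.

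The matrices $A_j$ with $j\in I$ are constant on $F$. Let $\pi$ be the quotient map by $T_I$, define $\Lambda$ from these matrices as in (4), and put $g_0=g(\cdot,y^0)$. For $x\in M$, apply $\ker Dy\subset\ker DH$ at a point of $F$ above $x$. This gives

$$\ker D(\pi g_0)(x)\subset\ker D(h-\Lambda g_0)(x).$$

Also, $D(\pi g_0)(x)$ has rank $\delta(i,I)<p-r'=\dim M$, so its kernel meets the tangent space of $M$ nontrivially. Lemma 3 yields $C\le d+r'$. ∎

### A.4 Capacity

**Proof of Theorem 1.**

***Necessity.*** Apply Theorem 2 and Theorem 3(a) with $C=d+1$, and Theorem 3(b) with $C=m$.

***Sufficiency.*** We first show that both capacities are always at least $d$. Given $h:\Omega\to\mathbb R^d$, choose a constant $b$ such that $\omega=h_1+b>0$ on $\Omega$. Split the other coordinates of $h$ into groups $h^{(j)}$ of sizes $c_j-1$, and put

$$g^{(1)}=(\omega,h^{(1)}),\qquad g^{(j)}=(1,h^{(j)}/\omega)\quad(j\ge2).$$

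The entries of the tensor product include $h_1+b,h_2,\dots,h_d$. An affine readout therefore recovers $H$.

For part 3, it suffices to find polynomial branches for which $G$ separates multisets. By compactness and the Tietze theorem, every continuous invariant function is then a continuous function of $G$.

Let $p=1$. Take $g^{(1)}=(x,\dots,x^{c_1})$ and, for $j\ge2$, take $g^{(j)}=(1,x^{b_j},\dots,x^{(c_j-1)b_j})$ with $b_j=c_1\cdots c_{j-1}$. The block outputs the first $m\ge N$ power sums, which determine the multiset.

Now let $n=2$, with widths $2p<s\le t$ and $st\ge4Np$. Let all branch coordinates range over the polynomials of degree less than $2N$. A collision of distinct multisets gives $r$ distinct points, $1\le r\le2N$, and an equation

$$A^{\mathsf T}\Delta B=0.$$

Here $A\in\mathbb R^{r\times s}$ and $B\in\mathbb R^{r\times t}$ list the branch values at these points. The matrix $\Delta$ is diagonal, with nonzero integer entries of absolute value at most $N$.

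For fixed points, interpolation shows that the linear map from coefficients to $(A,B)$ is onto. The solutions with $\operatorname{rank}A=k$ have codimension $(r-k)(s-k)+kt$. If $k\le s/2$, this is at least $rs/2>rp$. If $k>s/2$, it exceeds $st/2\ge2Np\ge rp$.

The points contribute only $rp$ parameters, and there are finitely many choices of $(r,\Delta,k)$. So the coefficients that admit such a collision form a semialgebraic set of positive codimension. Any choice outside this set separates multisets. ∎
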